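# A SHORT PROOF THAT SHAPLEY CONTEXT VARIANCE IMPLIES INTERACTION ENERGY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Shapley explanation reports the mean of an effect over random contexts. A recent theorem shows that the variance of this effect forces a proportional amount of interaction energy at the next order. Its proof combines a beta mixture, multilinear extensions, a biased Fourier expansion, and a cited Poincaré inequality for the beta distribution. We give a short, finite proof with the same constant. The key observation is that each additional player in a context raises the conditional inclusion probability of any other player by exactly $1/n$. Inspecting the largest increment of an eigenvector, a classical device for Markov chains, then gives the bound. The only external result needed is the spectral theorem for symmetric matrices. The argument also identifies all cases of equality.

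## 1 INTRODUCTION

The Shapley value scores a feature by its average marginal effect (Shapley, 1953), and the Shapley-Taylor index extends this averaging to coalitions (Sundararajan et al., 2020). Anonymous (2027) measures what the average conceals by the *Shapley context variance* $\sigma_C^2$ of a coalition $C$. Theorem 4.3 of that paper states that, for $n$ players and $0<c=|C|<n$,

$$\sum_{j\notin C}\mathcal E_{C\cup j}\;\ge\;\frac{(c+1)^2}{c(n-c)}\,\sigma_C^2, \tag{1}$$

where $\mathcal E_{C\cup j}$ is the second moment of the interaction effect of $C\cup j$.

We treat Equation (1) as the main theorem of that paper, since it justifies using the full context variance as a diagnostic. The paper's other two theorems have earlier counterparts. Its Theorem 3.2 is the reduction formula of Bui et al. (2024, Proposition C.3), and its Theorem 4.2 is Parseval's identity for a biased product measure (O'Donnell, 2014, Chapter 8). Appendix B gives short proofs of both for completeness.

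The difficulty in Equation (1) is that players do not enter a context independently. The original proof, the only earlier one we know, restores independence by conditioning on a continuous variable. It must then control two sources of variance by two different methods.

> *Can context variance be bounded in one piece, directly from the Shapley weights?*

Prior work on weakly dependent variables supplies a suitable method. Wu (2006, Theorem 2.1) proves a general variance inequality under Dobrushin's uniqueness condition, using semigroups and resolvents. Chen (1998) bounds eigenvalues of Markov chains through the Lipschitz constant of an eigenfunction; see also Levin & Peres (2017, Theorem 13.1). Khare & Zhou (2009) diagonalize Pólya urn chains on counts, which here correspond to effects depending only on context size. We borrow Chen's eigenfunction argument and the two-point case of the Dobrushin-type difference calculation in Wu (2006, Section 2.3). Both are written out in full.

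Our contribution is to show that the Shapley weights fit this method exactly, so that it yields Equation (1) in a few lines with no loss in the constant. Section 2 records the property of the weights that we need, and Section 3 states the results and compares the proofs. The complete proof of the main theorem is in Appendix A.1.

## 2 CONTEXT-WISE EFFECTS AND THEIR WEIGHTS

This section fixes notation, following Anonymous (2027), and computes two ratios of context weights.

### 2.1 Context Variance and Interaction Energy

Let $N=\{1,\dots,n\}$ and let $v:2^N\to\mathbb R$ be arbitrary. Lowercase letters denote the sizes of the corresponding sets, and $S\cup j$ abbreviates $S\cup\{j\}$. For any set function $g$ and $j\notin S$, write $\Delta_jg(S)=g(S\cup j)-g(S)$. The effect of a nonempty coalition $C$ in a context $T\subseteq N\setminus C$ is

$$\Delta_Cv(T)=\sum_{L\subseteq C}(-1)^{c-l}v(T\cup L).$$

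Separating the terms that contain $j$ from those that do not gives $\Delta_{C\cup j}v=\Delta_j\Delta_Cv$.

The context is the set of players that precede all of $C$ in a uniformly random ordering of $N$. Its distribution is

$$p_C(T)=\frac{c\;t!\,(n-1-t)!}{n!}. \tag{2}$$

The mean, variance, and second moment of $\Delta_Cv(T)$ for $T\sim p_C$ are denoted by $\mu_C$, $\sigma_C^2$, and $\mathcal E_C$. The Shapley value is $\phi_i(v)=\mu_{\{i\}}$.

### 2.2 Conditional Inclusion Probabilities

For $j\notin C$ and $S\subseteq N\setminus(C\cup j)$, Equation (2) gives

$$\frac{p_C(S\cup j)}{p_C(S)}=\frac{s+1}{n-1-s},\qquad \frac{p_C(S)}{p_{C\cup j}(S)}=\frac{c}{c+1}. \tag{3}$$

By the first ratio, for $T\sim p_C$,

$$\theta_S:=\Pr(j\in T\mid T\setminus j=S)=\frac{s+1}{n}\in(0,1). \tag{4}$$

Thus, adding a player to $S$ increases $\theta_S$ by exactly $1/n$.

## 3 BOUNDING CONTEXT VARIANCE

We first state the bound and its equality cases, and then relate the argument to existing proofs.

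### 3.1 Context Variance and Next-Order Energy

**Theorem 3.1** (Next-order energy bound; Anonymous, 2027)**.** *For every game $v$ and every nonempty $C\subsetneq N$,*

$$\sigma_C^2\;\le\;\frac{c}{(c+1)^2}\sum_{j\notin C}\mathbb E_{S\sim p_{C\cup j}}\!\left[(s+1)\,\Delta_{C\cup j}v(S)^2\right]\;\le\;\frac{c(n-c)}{(c+1)^2}\sum_{j\notin C}\mathcal E_{C\cup j}. \tag{5}$$

The outer inequality is Equation (1). The stronger weighted bound also appears at the end of the original proof, so the shorter argument retains it as well. The new proof further shows when each bound is attained.

**Proposition 3.2** (Equality cases)**.** *The first inequality in Equation (5) is an equality if and only if $\Delta_Cv(T)=a+b\,|T|$ for some constants $a,b$. Equation (1) is an equality if and only if $c=n-1$ or $\Delta_Cv$ is constant.*

In particular, the constant in the weighted bound is optimal for every $n$ and $c$. Both proofs are in Appendix A.

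### 3.2 Relation to Existing Proofs

The proof in Anonymous (2027, Appendix C) has six components:

1. It represents $p_C$ as a beta mixture of product measures and splits the variance in two.
2. It identifies derivatives of a multilinear extension with conditional mean interactions.
3. It expands the conditional variance in an orthogonal basis.
4. It compares the expansions for $C$ and $C\cup j$ to bound the first part of the variance.
5. It bounds the second part by Cauchy-Schwarz, Jensen, and a weighted Poincaré inequality cited from Saumard (2019).
6. It evaluates a beta integral to return to the discrete weights.

The inequality cited in the fifth component needs its own proof, for example through Jacobi polynomials (Dumitriu & Paquette, 2012, Lemma B.1).

Our proof uses none of these components. It consists of one difference identity, the resulting eigenvalue bound, and the variance formula for a two-point distribution. Once Equation (4) is noticed, the eigenvalue bound could also be obtained from Wu's general theorem. Steps 1 and 2 of Appendix A.1 prove it directly, without that theorem or its semigroup analysis.

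## 4 ANALYTICAL EXAMPLE

The board features in the attention example of Anonymous (2027, Section 5.1) form the three-player game $v(S)=6s/(1+s)$. A player's marginal effects at context sizes $0,1,2$ are $3,1,\tfrac12$, and each size has probability $\tfrac13$. Each pairwise effect equals $-2$ with probability $\tfrac23$ and $-\tfrac12$ with probability $\tfrac13$. For a singleton $C$, Equation (5) reads

$$\tfrac76\le\tfrac{17}{12}\le\tfrac{11}{4}.$$

For the three-player game $v(S)=s^2$, the marginal effects are $1,3,5$ and every pairwise effect is $2$. Equation (5) becomes $\tfrac83\le\tfrac83\le4$, in agreement with Proposition 3.2.

## 5 CONCLUSION

The next-order energy bound follows from the weak dependence among players in a Shapley context. Each player outside $C$ is influenced by $n-c-1$ others, each with strength $1/n$. The total influence falls short of one by $(c+1)/n$, and this margin produces the constant in the theorem.

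## A PROOFS FOR THE VARIANCE BOUND

### A.1 Proof of Theorem 3.1

**Theorem 3.1** (Next-order energy bound). For every game $v$ and every nonempty $C\subsetneq N$,

$$\sigma_C^2\le\frac{c}{(c+1)^2}\sum_{j\notin C}\mathbb E_{S\sim p_{C\cup j}}\!\left[(s+1)\Delta_{C\cup j}v(S)^2\right]\le\frac{c(n-c)}{(c+1)^2}\sum_{j\notin C}\mathcal E_{C\cup j}.$$

*Proof sketch.*

1. Averaging out one player removes that player's increments and increases the largest increment by a factor of at most $1+1/n$.
2. This bounds the eigenvalues of the sum of the averaging operators.
3. The squared error from averaging out $j$ is a weighted energy of $C\cup j$.

*Proof.* Let $M=N\setminus C$ and $m=n-c$. Equip the real functions on $2^M$ with the inner product $\langle g,h\rangle=\mathbb E_{p_C}[gh]$. For $j\in M$, let $P_j$ be conditional expectation given $T\setminus j$. By Equation (4),

$$P_jg(T)=(1-\theta_S)\,g(S)+\theta_S\,g(S\cup j),\qquad S=T\setminus j.$$

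Each $P_j$ is an orthogonal projection that preserves means. Hence $P=\sum_{j\in M}P_j$ is self-adjoint and maps the space of mean-zero functions to itself.

**Step 1: increments.** Let $i\in M$ and $T\subseteq M\setminus i$. Since $P_ig$ does not depend on the presence of $i$, we have $\Delta_iP_ig(T)=0$. For $j\ne i$ and $S=T\setminus j$, the relation $\theta_{S\cup i}=\theta_S+1/n$ gives

$$\Delta_iP_jg(T)=(1-\theta_S)\,\Delta_ig(S)+\theta_S\,\Delta_ig(S\cup j)+\frac1n\,\Delta_jg(S\cup i). \tag{6}$$

**Step 2: eigenvalues.** Suppose $Pg=\lambda g$, where $g\neq0$ has mean zero. Choose $(i,T)$ to maximize $K=|\Delta_ig(T)|$. As $g$ is not constant, $K>0$. Summing Equation (6) over the $m-1$ players $j\ne i$ gives

$$|\lambda|K=|\Delta_iPg(T)|\le(m-1)\Big(1+\frac1n\Big)K=\Big(m-\frac{c+1}{n}\Big)K.$$

By the spectral theorem, every mean-zero $h$ therefore satisfies

$$\frac{c+1}{n}\,\|h\|^2\le m\|h\|^2-\langle h,Ph\rangle=\sum_{j\in M}\|h-P_jh\|^2. \tag{7}$$

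**Step 3: energy.** Take $h=\Delta_Cv-\mu_C$, so that $\|h\|^2=\sigma_C^2$ and $\Delta_jh=\Delta_{C\cup j}v$. For $S\subseteq M\setminus j$, the event $T\setminus j=S$ has probability $p_C(S)/(1-\theta_S)$. Given this event, $h$ has variance $\theta_S(1-\theta_S)\Delta_jh(S)^2$. Using Equations (3) and (4),

$$\|h-P_jh\|^2=\sum_{S\subseteq M\setminus j}p_C(S)\,\theta_S\,\Delta_jh(S)^2=\frac{c}{(c+1)\,n}\;\mathbb E_{S\sim p_{C\cup j}}\!\left[(s+1)\Delta_{C\cup j}v(S)^2\right].$$

Substituting into Equation (7) proves the first inequality. The second follows from $s+1\le n-c$. □

### A.2 Proof of Proposition 3.2

**Proposition 3.2** (Equality cases). The first inequality in Equation (5) is an equality if and only if $\Delta_Cv(T)=a+b|T|$. Equation (1) is an equality if and only if $c=n-1$ or $\Delta_Cv$ is constant.

*Proof.* Keep $h=\Delta_Cv-\mu_C$ and put $\lambda_*=(m-1)(1+1/n)$. By Step 2, $\lambda_*I-P$ is positive semidefinite on mean-zero functions. Hence Equation (7), and with it the first inequality in Equation (5), is an equality exactly when $Ph=\lambda_*h$.

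Suppose that all increments of $h$ equal $b$. By Equation (6), all increments of $Ph$ equal $\lambda_*b$. Thus $Ph-\lambda_*h$ is constant, and it vanishes because its mean is zero.

Conversely, suppose $Ph=\lambda_*h$ with $h\ne0$, and let $K$ be the largest absolute increment of $h$. Call $(i,T)$ *tight* if $\Delta_ih(T)=K$. After replacing $h$ by $-h$ if necessary, a tight pair exists. At any tight pair, $\Delta_iPh(T)=\lambda_*K$. Since the coefficients in Equation (6) are positive, each increment on its right-hand side must equal $K$. Therefore

$$(i,\,T\setminus j),\qquad(i,\,T\cup j),\qquad(j,\,(T\setminus j)\cup i)$$

are tight for every $j\ne i$. Repeating the first two moves reaches every context of $i$, and the third reaches every other player. All increments of $h$ are thus equal, which proves the first claim.

If $\Delta_Cv(T)=a+b|T|$, the second inequality in Equation (5) is an equality exactly when $b=0$ or $m=1$, since otherwise the term $S=\emptyset$ makes it strict. When $m=1$, every function on $2^M$ has this form. This proves the second claim. □

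## B PROOFS FOR THE COMPANION IDENTITIES

This appendix proves Theorems 3.2 and 4.2 of Anonymous (2027). Neither is used in Appendix A. Throughout, $M=N\setminus C$, $m=n-c$, and $f=\Delta_Cv$.

### B.1 Order-k Representation

**Theorem B.1** (Order-$k$ representation; Bui et al., 2024; Anonymous, 2027). For $i\in N$ and $1\le k\le n$,

$$\phi_i(v)=\sum_{C\ni i,\;c<k}\frac{\Delta_Cv(\emptyset)}{c}+A_k,\qquad\text{where}\quad A_k:=\frac1k\sum_{C\ni i,\;c=k}\mu_C.$$

*Proof.* For nonempty $C\subsetneq N$, the second ratio in Equation (3) gives

$$\frac1{c+1}\sum_{j\in M}\mu_{C\cup j}=\frac1c\sum_{j\in M}\sum_{S\subseteq M\setminus j}p_C(S)\big(f(S\cup j)-f(S)\big).$$

By the first ratio, the coefficient of $f(T)$ on the right is $\frac1c[(n-t)-(m-t)]\,p_C(T)=p_C(T)$ for $T\ne\emptyset$. For $T=\emptyset$, it is $-m/n=p_C(\emptyset)-1$. The right-hand side is therefore $\mu_C-\Delta_Cv(\emptyset)$, which recovers Proposition 4.1 of Anonymous (2027).

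Sum this identity over all $C\ni i$ of size $k<n$ and divide by $k$. Each set of size $k+1$ containing $i$ arises $k$ times as $C\cup j$, so

$$A_k=\frac1k\sum_{C\ni i,\;c=k}\Delta_Cv(\emptyset)+A_{k+1}.$$

Since $A_1=\phi_i(v)$, the result follows by induction. □

### B.2 Conditional Variance

Let $\mathbb E_q$ and $\mathrm{Var}_q$ refer to a context that includes each available player independently with probability $q\in(0,1)$. This is the conditional law given $Q_C=q$ in Anonymous (2027). Write $\mu_D(q)=\mathbb E_q[\Delta_Dv]$. The argument below is the standard one from biased Fourier analysis (O'Donnell, 2014, Chapter 8).

**Theorem B.2** (Conditional variance decomposition). For every nonempty $C\subsetneq N$,

$$\mathrm{Var}_q(\Delta_Cv)=\sum_{\emptyset\ne R\subseteq M}[q(1-q)]^{r}\,\mu_{C\cup R}(q)^2.$$

*Proof.* By independence, the $2^m$ functions $\chi_R(T)=\prod_{j\in R}(\mathbf 1_{j\in T}-q)$, for $R\subseteq M$, form an orthogonal basis with $\mathbb E_q[\chi_R^2]=[q(1-q)]^r$. For any $g$, averaging over the presence of $j$ gives

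$$\mathbb E_q[(\mathbf 1_{j\in T}-q)\,g(T)]=q(1-q)\,\mathbb E_q[\Delta_jg(T\setminus j)].$$

Applying this once for each $j\in R$ yields $\mathbb E_q[\chi_Rf]=[q(1-q)]^r\mu_{C\cup R}(q)$. Parseval's identity, with the constant term removed, gives the result. □
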